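# Tight Likelihood Bounds for Phylogenetic HMMs Are Hard on Model-Generated Data, Assuming Noisy Parity Is Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When substitutions depend on neighboring sites, the likelihood of an alignment can be bracketed between variational bounds. Worst-case hardness leaves open the hope that such bounds can be made tight on the alignments that the model actually produces. We show that in general they cannot, assuming that learning parity with constant noise is hard. The result concerns dinucleotide phylogenetic HMMs on binary trees. Their probability tables may vary with the branch and the codon position, but come from a fixed finite family with positive entries. Sites evolve independently on all internal branches, and the context dependence on terminal branches is arbitrarily weak. For suitable trees and an alignment of $N$ letters drawn from the model, every polynomial-time lower bound and every polynomial-time upper bound misses the log-likelihood by $N^{1-\epsilon}$ with high probability. Under the subexponential form of the assumption the gap is $N/\mathrm{polylog}\,N$, which nearly matches the gap $O(N/\log N)$ obtained by cutting the alignment into segments.

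**Key words:** average-case complexity, context-dependent substitution, likelihood bounds, phylogenetic HMM.

## 1. INTRODUCTION

THE LIKELIHOOD OF AN ALIGNMENT is the basis for comparing trees and fitting models of evolution. If sites evolve independently, the algorithm of Felsenstein (1981) computes it in linear time. Real substitution rates depend on neighboring bases, and the phylogenetic HMMs of Siepel and Haussler (2003) account for this. The known exact algorithms for these models take time exponential in the number of species or in the number of sites.

Jojic et al. (2004) proposed variational lower bounds for this problem. Wexler and Geiger (2008) added upper bounds, so that the error can be certified. They cut the model every few sites, and found the two bounds to be close on alignments of up to nine mammals. Longer segments gave better accuracy at a higher cost. Their work raises the question of whether some efficient method gives tight bounds for any number of species, at least when the data come from the model.

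In this paper, we give a negative answer under the standard assumption that learning parity with noise (LPN) is hard. We exhibit a finite family of positive dinucleotide tables, which may depend on the codon position, and binary trees whose branches carry tables from this family. Context dependence occurs only on terminal branches, whose tables can be taken arbitrarily close to uniform. The algorithm receives the true tree, the true tables, and an alignment of $N$ letters drawn from them. We prove the following.

- For every $\epsilon>0$ there are such trees on which any polynomial-time bound, from either side, is off by $N^{1-\epsilon}$ in log-likelihood with high probability.
- If LPN is subexponentially hard, a guaranteed error below $\epsilon$ per letter requires time exponential in a power of $1/\epsilon$. Cutting into segments takes time exponential in $1/\epsilon$, so it is optimal up to that power.
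- Estimates that carry no guarantee, such as Monte Carlo estimates, err by $N^{1/2-\epsilon}$ with constant probability.

Such statements would be easy with deterministic tables that vary freely from site to site, because the model could then contain any circuit. Here every branch corrupts a constant fraction of the sequence, and all codons are treated alike. Our main step is to show that, *given the alignment*, the ancestral sequences can still carry out a long computation reliably. Side branches reveal enough parity checks to account for the mutations, and reveal nothing about the data being processed.

Inference in Bayesian networks is hard in the worst case (Cooper, 1990; Dagum and Luby, 1993), as are finding the maximum likelihood tree (Roch, 2006) and finding an accurate tractable approximating distribution (Leland and Choi, 2025). Le (2026) bounds the accuracy of one class of approximations, probabilistic circuits, on certain grid models. Noisy parity was used by Kearns et al. (1994) and by Mossel and Roch (2006) to show that *learning* automata and phylogenies is hard; in those models the likelihood is easy to compute once the parameters are known. On the positive side, Mathews and Schmidler (2025a,b) analyze samplers for the context-dependent likelihood of two close sequences. We know of no earlier hardness result for evaluating a given phylogenetic model on its own data.

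Section 2 defines the model and the assumption. Section 3 develops the reliable computation, and Section 4 derives the limits on upper and lower bounds. Section 5 discusses the scope of the results. Estimates without guarantees are treated in the appendix.

## 2. PRELIMINARIES

We describe the tables that we use (Section 2.1), the accuracy of segment bounds (Section 2.2), and the hardness assumption (Section 2.3). Logarithms are natural unless a base is shown. A random bit has *bias* $\lambda$ if it equals 0 with probability $(1+\lambda)/2$.

### 2.1. Phylogenetic HMM model

Each node of a rooted binary tree holds a DNA sequence of $n$ codons, and the sequence at the root is uniform. In the dinucleotide model, a nucleotide is drawn from a table conditioned on the preceding nucleotide of the same species and on the parent's nucleotides at these two sites. We let the table depend on the branch and on the codon position. The leaves form the alignment $Y$, which has $N$ letters in total, and we write $\ell(y)=\log P(Y=y)$.

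We identify a nucleotide with a pair of bits. A sequence then consists of six binary *tracks*, two for each codon position, indexed by the codons $j=1,\dots,n$. Bits are added modulo 2. For constants $\delta,\eta\in(0,1/2)$, the family $\mathcal F(\delta,\eta)$ has three kinds of branches.

- An *internal* branch erases some of the tracks, possibly none, replacing them by fresh uniform bits. It flips each remaining bit independently with probability $\delta$.
- A *blank* terminal branch produces a uniform sequence.
- A *probe* is a terminal branch given by a parity $\varphi$ of at most three bits in two adjacent nucleotides of the parent, repeated in every codon. In codon $j$, the leaf's first bit at the later of these two sites is $\varphi_j$ plus an independent noise bit of bias $\eta$. All other bits of the leaf are uniform. If $\varphi_1$ would refer to a site before the start of the sequence, its bit is uniform too.

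The family is finite. Internal tables are site-independent, with entries at least $\delta^2$. Terminal tables have entries between $(1-\eta)/4$ and $(1+\eta)/4$.

### 2.2. Bounds from segments

The following is a simple version of the decomposition used by Wexler and Geiger (2008). Suppose that all table entries are at least $\rho$. Fix all ancestral letters at every $\kappa$th site to A, and let $Z_0$ be the sum of the joint probability over the other ancestral letters. At most $N/\kappa$ letters are fixed, and each occurs in at most six factors. Hence

$$Z_0\le P(Y=y)\le (4\rho^{-6})^{N/\kappa}Z_0. \tag{1}$$

The sum $Z_0$ factors over segments, so Felsenstein's algorithm computes it with $N2^{O(\kappa)}$ operations. The gap between the logarithms of the two bounds is $O(N/\kappa)$. In polynomial time it can therefore be made $O(N/\log N)$.

### 2.3. Learning parity with noise

Let $A$ be a uniform binary $K^3\times K$ matrix and $u$ a uniform vector. Let $e$ have independent bits of constant bias $\beta\in(0,1)$. We say that LPN with bias $\beta$ is *$T$-hard* if, for all large $K$, no circuit of size $T(K)$ distinguishes $(A,Au+e)$ from a uniform pair with advantage $1/T(K)$.

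The *standard assumption*, going back to Blum et al. (1993), is that for some $\beta$ this holds for every polynomial $T$. The *subexponential assumption* is that it holds for $T(K)=2^{K^\gamma}$ with some $\beta$ and some $\gamma>0$. The best known algorithms take time $2^{O(K/\log K)}$, even with unlimited samples (Blum et al., 2003).

## 3. RELIABLE COMPUTATION ON A PHYLOGENETIC TREE

We first obtain noisy linear gates from probes (Section 3.1). We then construct a nested family of codes (Section 3.2) and use it to protect a long computation (Section 3.3). Nothing in this section depends on LPN.

### 3.1. Gates from probes

The four tracks in the first and third codon positions form the *row* $x=(s,\bar s,a,\bar a)$ of a species. We call $\bar s$ and $\bar a$ the *check tracks*. The two middle tracks $r_1,r_2$ are scratch space. A *word* is any four tracks of length $n$, and its weight $|x|$ is its number of ones.

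Let $X$ be the shift, $(Xs)_j=s_{j-1}$. On a finite track it inserts a zero and drops the last bit. Our gates are the identity and, for $b\in\{0,1\}$,

$$U_b x=(s,\ \bar s,\ Xa+bs,\ X\bar a+b\bar s),\qquad V_b x=(Xs,\ \bar s+bs,\ Xa,\ \bar a+ba).$$

Each gate at most doubles the weight of a word. The gates also act on words indexed by all the integers, which we call *infinite words*.

A *program* is a rooted tree with at most six children per node and a gate $M_\nu$ on the edge from each parent $\mathrm{pa}(\nu)$ to its child $\nu$. Some leaves of the program are marked as *checked*.

**Lemma 1.** *There is an absolute constant $c_0$, and for every $\epsilon_1>0$ there is $\delta_0>0$, such that the following holds for all $\delta\le\delta_0$ and all $\eta$. Every program can be converted into a binary tree over $\mathcal F(\delta,\eta)$ that is larger by a constant factor depending on $\epsilon_1$ and $\eta$. Each program node $\nu$ becomes an ancestral species with a blank leaf as one child. Let $x_\nu$ be its row, except that at checked leaves the check tracks are replaced by estimates computed from the alignment.*

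*(i) There are words $o_\nu$, determined by the alignment, and error words $e_\nu$ such that*

$$x_\nu=M_\nu x_{\mathrm{pa}(\nu)}+o_\nu+e_\nu\quad\text{at all codons } j>c_0. \tag{2}$$

*Any $v$ given bits of the error words are all 1 with probability at most $\epsilon_1^{\,v}$.*

*(ii) Let $\xi_\nu$ be fixed words whose check tracks vanish at checked leaves. Suppose that for every edge some infinite word restricts to $\xi_{\mathrm{pa}(\nu)}$, while its image under $M_\nu$ restricts to $\xi_\nu$. Then replacing each $x_\nu$ by $x_\nu+\xi_\nu$ preserves the joint distribution of the rows and the alignment.*

**Proof.** We break the gates into assignments to single tracks. A track $y'$ is added to a track $y$ by

$$r_1:=y',\qquad r_2:=r_1+y,\qquad y:=r_2.$$

Three additions exchange two tracks. If $y$ is in the first codon position and $y'$ is in the third, then

$$r_1:=y,\qquad y:=Xy',\qquad y':=r_1$$

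maps $(y,y')$ to $(Xy',y)$. Thus every gate is a product of boundedly many assignments. In each assignment, the sum $\varphi$ of the two sides is a parity that a probe can read.

To perform an assignment, we use a branch that erases the target track. After this branch, the target equals the right-hand side plus $\varphi$, so it suffices to learn $\varphi$. We attach a *vote tree* by a non-erasing branch. This is a complete binary tree of depth $h$, made of non-erasing branches, with a probe for $\varphi$ under each bottom node. We estimate $\varphi_j$ by the majority of these probes.

Write a probe's bit as $+1$ if it agrees with $\varphi_j$ at the top of the vote tree, and as $-1$ otherwise. Each branch multiplies this sign by an independent sign of mean $\theta\ge(1-2\delta)^3$. The sum over the probes, divided by $\eta(2\theta)^h$, has mean 1 and variance

$$\frac1{\eta^2(2\theta^2)^h}+\sum_{i<h}2^{-i-1}\theta^{-2i}-1\ \le\ \frac1{\eta^2(2\theta^2)^h}+\frac{1-\theta^2}{2\theta^2-1}.$$

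For a large constant $h$, Chebyshev's inequality shows that the vote is wrong or tied with probability $O(\delta_0)$. This is the usual analysis of majority on trees (Evans et al., 2000).

Each program node receives a blank leaf and one non-erasing branch. That branch splits, through further non-erasing branches, into one lineage for each outgoing gate. At a checked leaf it leads instead to two vote trees, for $\bar s$ and $\bar a$. Any node left with one child receives a blank leaf.

Composing the assignments gives Eq. 2, where $o_\nu$ is a linear function of the majorities. We set $e_\nu=0$ in the first $c_0$ codons. A bit of $e_\nu$ at codon $j$ can be 1 only if, within $c_0$ codons of $j$, one of boundedly many votes fails or a flip occurs on one of boundedly many branches outside the vote trees. This event has probability $O(\delta_0)$, and it shares noise variables with boundedly many other such events. Among any $v$ of these events, $\Omega(v)$ are therefore independent. The implied constants are absolute, so (i) holds for small $\delta_0$.

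For (ii), apply the assignments of each gate to the corresponding infinite word, and restrict the results to codons $1,\dots,n$. Scratch tracks start at zero at the root, are carried along, and are always overwritten before being read. This defines a fixed shift of every ancestral sequence. On each internal branch, the shifts of parent and child agree outside the erased tracks. Every probed parity of the shift is zero. Adding the shift to the ancestral sequences thus changes no factor of the joint distribution. ■

The device of erasing a register and then measuring a parity is a classical form of gate teleportation (Gottesman and Chuang, 1999).

### 3.2. A nested family of codes

We identify a string $\pi_0\dots\pi_{q-1}$ with the polynomial $\pi=\sum_i\pi_iX^i$. Call it *good* if

$$|z|+|\pi z\bmod X^q|\ge q/100$$

for every polynomial $z$ of degree less than $q$ with constant term 1. This is a distance condition of the kind used for tree codes (Schulman, 1996). We need it for all substrings, in both directions. The counting argument below is a standard one for avoiding forbidden words (cf. Miller, 2012).

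**Lemma 2.** *For every $k$ there is a string $b_1\dots b_k$ all of whose substrings, and their reversals, are good.*

**Proof.** Strings of length at most 100 are good. Since $z$ is invertible modulo $X^q$, a string that is not good is determined by a pair $(z,\pi z\bmod X^q)$ of $2q$ bits with fewer than $q/100$ ones. There are at most $1.07^q$ such pairs. Hence at most $2(1.07)^q$ substrings of length $q$ are forbidden.

Let $G_i$ count the strings of length $i$ with no forbidden substring, with $G_i=0$ for $i<0$. Then

$$G_{i+1}\ge 2G_i-\sum_{q>100}2(1.07)^q\,G_{i+1-q}.$$

Since $\sum_{q>100}2(1.07)^q(1.5)^{1-q}<1/2$, induction gives $G_{i+1}\ge1.5\,G_i$. ■

Fix such a string, and define $p_0=0$ and $p_t=b_t+Xp_{t-1}$. For an integer $j_0$, let $C_t$ be the code consisting of the pairs of tracks $(z,c)$ with

$$c_j=(p_tz)_j\qquad\text{for } j_0<j\le n.$$

A nonzero codeword is *irreducible* if it is not the sum of two nonzero codewords with disjoint supports. Every codeword is a sum of irreducible ones with disjoint supports.

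**Lemma 3.** *Let $0\le t\le k\le j_0\le3k$ and $n\ge k^2+4k$.*

*(i) A given bit lies in at most $\Lambda^W$ irreducible codewords of $C_t$ of weight $W$, where $\Lambda$ is an absolute constant.*

*(ii) If an irreducible codeword of $C_k$ has $z_i=1$ for some $j_0<i\le n-k$, then its weight is at least $k/100$.*

**Proof.** The case $t=0$ is trivial. For $t\ge1$, the bits $c_j$ with $j\le j_0$ and $z_j$ with $j\le j_0-t+1$ occur in no equation. Each is a codeword by itself and lies in no other irreducible codeword, so we discard these bits.

Any remaining irreducible codeword is determined by $z$. Consecutive ones of $z$ are less than $t$ apart, since otherwise the codeword would split. Let $i_1$ and $i_2$ be the positions of the first and last ones of $z$. At least one of three cases holds.

1. $i_1>j_0$. Goodness of the initial coefficients of $p_t$ gives $W\ge\min(t,\,n-i_1+1)/100$.
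2. $i_2\le n-t+1$. Reversing the remaining bits of each track gives case 1 for the reversed coefficient string. Thus $W\ge\min(t,\,i_2-j_0+t-1)/100$.
3. Neither holds. Then $Wt\ge i_2-i_1\ge k^2$, so $W\ge k$.

Each case gives (ii). For (i), symmetry allows us to consider only cases 1 and 3. If $t>100W$, then $z$ is supported on the last $100W$ positions, which leaves at most $2^{100W}$ possibilities.

Now let $t\le100W$. The position $i_1$ is within $(W+1)t$ of the given bit, so it has $O(W^2)$ possible values. Starting at $i_1$, divide the positions into intervals of length $t$. The support of $z$ lies in the first $W$ intervals. Call one of these *heavy* if it and the next interval together contain at least $t/200$ ones of the codeword. The heavy intervals have total length at most $400W$.

Record which intervals are heavy, together with the values of $z$ on the heavy intervals, on the first interval, and on the last $t$ positions. There are at most $2^{601W}$ records. Suppose that two codewords have the same $i_1$ and the same record, and that their $z$ tracks first differ at $i$. Then $j_0<i\le n-t$, and the interval containing $i$ is heavy for neither codeword. Their sum thus has fewer than $t/100$ ones in positions $i,\dots,i+t-1$, which contradicts goodness. Hence the record determines the codeword. ■

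### 3.3. The protected computation

For a large integer $K$, set

$$k=\lceil\log_2K\rceil,\qquad L=5k,\qquad n=(K+1)L,\qquad d=n-4k,$$

and let $m$ be the power of two with $n^2\le m<2n^2$. The string of Lemma 2 can be found by exhaustive search in time polynomial in $K$.

Given $m$ polynomials $g$ of degree less than $d$, we define a program. Its *trunk* begins with a complete binary tree of identity gates with $m$ leaves. Under each of these leaves is a *leg*, which is a path with the gates $U_{g_{d-1}},\dots,U_{g_0}$ for one of the polynomials. In the absence of errors and offsets, a leg maps $a$ to $X^da+gs$.

All trunk nodes have *level* $k$. Every node of level $t\ge1$ receives four additional children of level $t-1$, through the gate $V_{b_t}$. The nodes of level 0 are the checked leaves. The *output* of a leg is the bit $a_{n-k}$ in the row of its last trunk node.

**Theorem 1 (reliable computation).** *There is an absolute constant $\delta_0>0$ such that the following holds for $\delta\le\delta_0$, every $\eta$, all large $K$, and any polynomials. In the tree that Lemma 1 assigns to this program, there is a random word $\tilde x$, determined by the rows and the alignment, such that each of the $m$ outputs can be predicted from $\tilde x$ and the alignment with error probability at most $0.05$.*

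Thus, given the alignment, $4n$ bits nearly determine $m\ge n^2$ outputs. The predictor need not be efficient. The proof uses the cluster analysis of minimum-weight decoding (Kovalev and Pryadko, 2013), with a confinement inequality in the spirit of Bombín (2015).

**Proof.** *The decoder.* Let $J=\{2k+1,\dots,n\}$. For a node $\nu$ of level $t$, define the *syndrome* $H_\nu x$ as the restriction to $J$ of $(\bar s+p_ts,\ \bar a+p_ta)$.

Identity gates preserve the syndrome. So do the gates $V_{b_t}$, because $p_t=b_t+Xp_{t-1}$. The gate $U_b$ maps a syndrome $(\sigma_1,\sigma_2)$ to $(\sigma_1,X\sigma_2+b\sigma_1)$, except at the first index of $J$. Let $J_\nu$ be $J$ without its first index if $M_\nu$ is a gate $U_b$, and let $J_\nu=J$ otherwise. Write $\bar M_\nu$ for the map induced on syndromes.

For large $K$, syndromes involve only codons beyond $c_0$. By Eq. 2, the true syndromes $\sigma_\nu=H_\nu x_\nu$ satisfy

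$$\sigma_\nu=\bar M_\nu\sigma_{\mathrm{pa}(\nu)}+H_\nu(o_\nu+e_\nu)\quad\text{on }J_\nu. \tag{3}$$

At level 0 they are known from the alignment. Among all solutions of Eq. 3 with these known values, the decoder chooses a solution $(\hat\sigma,\hat e)$ of minimum total weight $|\hat e|$.

*Confinement.* The differences $\sigma'=\sigma+\hat\sigma$ and $e'=e+\hat e$ solve the homogeneous system, in which $o=0$ and the syndromes at level 0 vanish. Let $f_\nu$ be a word of minimum weight with $H_\nu f_\nu=\sigma'_\nu$, so that $f_\nu=0$ at level 0. Define $w_\nu$ by

$$e'_\nu=f_\nu+M_\nu f_{\mathrm{pa}(\nu)}+w_\nu. \tag{4}$$

Then $H_\nu w_\nu=0$ on $J_\nu$. Both pairs of tracks of $w_\nu$ are therefore codewords covered by Lemma 3, with $j_0=2k$ or $2k+1$.

Consider an edge with a gate $V_b$. Apart from the first bits of its $s$ and $a$ tracks, which do not affect the syndrome, the word $f_\nu+e'_\nu$ is the image under $V_b$ of a word of at most twice its weight. That word has syndrome $\sigma'_{\mathrm{pa}(\nu)}$, so

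$$|f_{\mathrm{pa}(\nu)}|\le2\,(|f_\nu|+|e'_\nu|).$$

Every node of positive level is the parent of four such edges. Summing over these edges gives $4|f|\le2|f|+2|e'|$ for the total weights, and so $|f|\le|e'|$. Eq. 4 then gives $|w|\le|e'|+13|f|\le14|e'|$. Hence

$$|f|+|w|\le15\,|e'|. \tag{5}$$

*Clusters.* Split each $f_\nu$ into single bits and each $w_\nu$ into irreducible codewords, and call these pieces *atoms*. The *footprint* of an atom is the set of error bits to which it contributes in Eq. 4. Two atoms are adjacent if their footprints meet. A *cluster* is a connected component, and its *size* is the total weight of its atoms.

Through Eq. 4, a cluster $\Gamma$ defines its own solution of the homogeneous system, with error part $e^\Gamma$. The words $e^\Gamma$ have disjoint supports and sum to $e'$. Any part of a minimum-weight word has minimum weight for its own syndrome. Thus the derivation of Eq. 5 applies to each cluster, and gives $\mathrm{size}(\Gamma)\le15|e^\Gamma|$.

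Adding the solution defined by $\Gamma$ to the decoder's solution cannot reduce $|\hat e|$. Consequently, at least half of the ones of $e^\Gamma$ are ones of the true error $e$. For a fixed candidate cluster of size $S\le15|e^\Gamma|$, and $\epsilon_1<1/4$, Lemma 1 bounds the probability of this event by

$$2^{|e^\Gamma|}\epsilon_1^{|e^\Gamma|/2}\le(4\epsilon_1)^{S/30}.$$

We next count the candidates. An atom of weight $W$ has a footprint of at most $13W$ bits. By Lemma 3, an error bit lies in the footprints of at most $(\Lambda+3)^W$ possible atoms of weight $W$. Let $\omega=2^{-14}/(\Lambda+3)$. We claim that the sum of $\omega^{\mathrm{size}}$, over all connected sets of atoms covering a given error bit, is at most 1.

To see this, remove an atom that covers the bit. The remaining components meet its footprint in distinct bits. By induction on the number of atoms allowed, the sum is at most

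$$\sum_{W\ge1}\big((\Lambda+3)\omega\big)^W\,2^{13W}=1.$$

Set $\zeta=2^{-300}$, and choose $\epsilon_1$ with $(4\epsilon_1)^{1/30}\le\zeta\omega$. This determines $\delta_0$. A union bound now gives

$$\Pr[\text{a given error bit is covered by a cluster of size at least }S]\le\zeta^{S}. \tag{6}$$

*Prediction.* Let $\nu^*$ be the last trunk node of a leg. Define linear forms along the path from $\nu^*$ to the root by $\phi_{\nu^*}(x)=a_{n-k}$ and $\phi_{\mathrm{pa}(\nu)}=\phi_\nu\circ M_\nu$. These forms involve only the tracks $s$ and $a$, in codons $3k,\dots,n-k$. By Eqs. 2 and 4, the output equals

$$\phi_{\rm root}(x_{\rm root}+f_{\rm root})+\sum_\nu\phi_\nu(o_\nu+\hat e_\nu)+\phi_{\nu^*}(f_{\nu^*})+\sum_\nu\phi_\nu(w_\nu),$$

where the sums run over the non-root nodes of the path, and the other terms in $f$ cancel in pairs.

Put $\tilde x=x_{\rm root}+f_{\rm root}$, and predict the output by the first two terms. By Eq. 6, the third term is nonzero with probability at most $\zeta$. By Lemma 3(ii), the fourth is nonzero only if some error bit on the path is covered by an atom of weight at least $k/100$. The path has $O(n^2)$ error bits, so this has probability $O(n^2\zeta^{k/100})=O(n^2/K^3)=o(1)$. ■

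## 4. LIMITS ON BOUNDS FOR PHYLOGENETIC HMM MODELS

We embed an LPN matrix in the tree of Section 3.3. This yields three distributions of alignments that look alike to efficient algorithms, although the model assigns them different likelihoods.

Let $A$ be a uniform binary matrix with $mL\le K^3$ rows and $K$ columns. Index its rows by pairs $(i,j)$, where $i$ is a leg and $n-L<j\le n$. The numbers $j-lL$, for these $j$ and $1\le l\le K$, are distinct and lie in $\{1,\dots,d-1\}$. We may therefore define the polynomial $g^i$ of leg $i$ by

$$g^i_{j-lL}=A_{(i,j),l},$$

with all other coefficients zero. At the last trunk node of each leg, replace the blank leaf by a probe for the track $a$, called a *readout*. We call the resulting tree a *block*. Its alignment has $O(mdn\,4^k)$ letters, which is at most $K^7$ for large $K$.

The $m$ readout bits at codon $n-k$ are called *special*. Denote them by $Z$, and the rest of the alignment by $Y^\circ$. Let $P_\lambda$ be the distribution of the alignment when the noise of the special bits has bias $\lambda$ and everything else is unchanged. The model itself is $P_\eta$.

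**Lemma 4.** *Let $\eta\le\beta$ and $0\le\lambda\le\beta$. There is an efficient randomized map from pairs $(A,v)$ to alignments with two properties. If $v=Au+e$ with noise of bias $\beta$, the result has distribution $P_\lambda$. If $v$ is uniform, its distribution does not depend on $\lambda$.*

**Proof.** Sample all sequences of the block from the model. For each row $(i,j)$ of $A$, replace the bit of readout $i$ at codon $j$ by the sum of the sampled ancestral bit $a_j$, the bit $v_{(i,j)}$, and a fresh noise bit. The fresh bit has bias $\lambda/\beta$ if $j=n-k$, and bias $\eta/\beta$ otherwise. If $v$ is uniform, the replaced bits are uniform and independent of the rest, which gives the second property.

For the first property, fix $u$. Let $s$ be the infinite track with $s_{lL}=u_l$ for $1\le l\le K$ and zeros elsewhere. At the root, use the infinite word $(s,p_ks,0,0)$, and propagate it by the gates. At the top of leg $i$, replace it by $(s,p_ks,\alpha,p_k\alpha)$, where

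$$\alpha_{j-d}=(g^is)_j\quad\text{for } j\le n-L,$$

and $\alpha$ is zero elsewhere. The track $\alpha$ is supported on indices at most $-k$, so both words have the same restriction to codons $1,\dots,n$.

At every node of level $t$, the check tracks of the propagated word are $p_t$ times its other tracks. They thus vanish at level 0, and Lemma 1(ii) applies. At the end of leg $i$, the shift of the track $a$ is $X^d\alpha+g^is$. This is zero for $j\le n-L$ and equals $(Au)_{(i,j)}$ for $n-L<j\le n$. Our readouts are therefore noisy copies of the shifted tracks, with exactly the biases required by $P_\lambda$. The shift preserves the joint distribution of these tracks and all the other leaves. ■

Let $\mu(\lambda)$ be the expectation of $\log P_\eta(Y)$ when $A$ is uniform and $Y$ is drawn from $P_\lambda$. For fixed $A$, let $\mathsf H_\lambda$ denote entropy under $P_\lambda$, and put

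$$\Delta(\lambda)=m\log2-\mathsf H_\lambda(Z\mid Y^\circ).$$

**Lemma 5.** *Let $\delta\le\delta_0$ and $\eta\le1/10$. For all large $K$ and every $A$ we have $\Delta(\eta)\ge3$. Moreover,*

$$\mu(0)\le\mu(\eta)-3\qquad\text{and}\qquad\mu(2\eta)\ge\mu(\eta)+3.$$

**Proof.** Let $\psi(\lambda)$ be $\log 2$ minus the entropy of a bit of bias $\lambda$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(\lambda)=1/(1-\lambda^2)$ lies between 1 and 1.05 for $|\lambda|\le0.2$.

The noise of the special bits is independent of the ancestral sequences and of $Y^\circ$. Hence $\Delta(\lambda)\le m\psi(\lambda)$. By Theorem 1, the sum of each special bit and its prediction from $(\tilde x,Y^\circ)$ has bias at least $0.9\lambda$. The word $\tilde x$ has entropy less than $4n$. Therefore

$$m\psi(0.9\lambda)-4n\ \le\ \Delta(\lambda)\ \le\ m\psi(\lambda). \tag{7}$$

The distribution of $Y^\circ$ does not depend on $\lambda$. Writing $D$ for the KL divergence, we obtain

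$$\mu(\lambda)-\mu(\eta)=\mathbb E_A\big[\Delta(\lambda)-\Delta(\eta)-D(P_\lambda\,\|\,P_\eta)\big]. \tag{8}$$

By Eq. 7, $\Delta(0)=0$ and $\Delta(\eta)\ge0.4\,m\eta^2-4n$. The last quantity tends to infinity, which proves the first two claims.

For the third, $D(P_{2\eta}\|P_\eta)$ is at most the divergence between the two distributions of the $m$ special noise bits. This equals $m[\psi(2\eta)-\psi(\eta)-\eta\psi'(\eta)]\le0.525\,m\eta^2$. Eqs. 7 and 8 give

$$\mu(2\eta)-\mu(\eta)\ge(1.62-0.525-0.525)\,m\eta^2-4n,$$

which also tends to infinity. ■

Now take $B$ blocks with independent matrices, and join their roots by a binary tree whose branches erase all tracks. Call this random tree $\mathcal T(K,B)$. It can be sampled in polynomial time, and its alignment has $B\le N\le BK^7$ letters. The blocks evolve independently, so $\ell$ is the sum of their log-likelihoods. Each of these lies in $[-2K^7,0]$, because terminal tables have entries at least $(1-\eta)/4$.

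**Theorem 2 (upper and lower bounds).** *Suppose that LPN with bias $\beta$ is $T$-hard. Fix rational $0<\delta\le\delta_0$ and $0<\eta\le\beta/10$, and let $B=B(K)\ge K^{100}$. Consider a possibly randomized algorithm that receives a tree from $\mathcal T(K,B)$, with its tables, and an alignment $y$. Suppose that it runs in time $R(K)$, where $T$ grows faster than every power of $BR$.*

*If its output is always at most $\ell(y)$, or always at least $\ell(y)$, then for $Y$ drawn from the model,*

$$|\text{output}-\ell(Y)|\ \ge\ B\ \ge\ N/K^7$$

*with probability $1-o(1)$ as $K\to\infty$.*

**Proof.** Let $\mathcal D_\lambda$ be the distribution of the tree and the alignment when each block is drawn from $P_\lambda$. Apply Lemma 4 to one block at a time, passing through the distribution obtained from uniform $v$. This shows that, for $\lambda\in\{0,2\eta\}$, a circuit of size polynomial in $BR$ distinguishes $\mathcal D_\lambda$ from $\mathcal D_\eta$ with advantage at most $2B/T=o(1)$.

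Under $\mathcal D_\lambda$, the variable $\ell(Y)$ has mean $B\mu(\lambda)$ and variance at most $4BK^{14}=o(B^2)$. It thus lies within $B$ of its mean with probability $1-o(1)$.

Suppose that the output is always a lower bound. By Lemma 5, under $\mathcal D_0$ it is at most $B(\mu(\eta)-2)$ with probability $1-o(1)$. A circuit can compare the output with this fixed threshold, so the same holds under $\mathcal D_\eta$. But under $\mathcal D_\eta$ we have $\ell(Y)\ge B(\mu(\eta)-1)$ with probability $1-o(1)$.

If the output is always an upper bound, then under $\mathcal D_{2\eta}$ it is at least $B(\mu(\eta)+2)$ with probability $1-o(1)$. The same holds under $\mathcal D_\eta$, where $\ell(Y)\le B(\mu(\eta)+1)$ with probability $1-o(1)$. ■

**Corollary 1 (accuracy and running time).** *Fix $\delta$ and $\eta$ as in Theorem 2. In each statement below, there are binary trees over $\mathcal F(\delta,\eta)$ on which the stated gap occurs with probability $1-o(1)$ for data drawn from the model.*

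*(a) Under the standard assumption, for every $\epsilon>0$, every polynomial-time upper or lower bound has gap at least $N^{1-\epsilon}$.*

*(b) Under the subexponential assumption, every polynomial-time upper or lower bound has gap at least $N/(\log_2N)^{14/\gamma}$.*

*(c) Under the subexponential assumption, a bounding scheme that runs in time $N^{O(1)}2^{\epsilon^{-\gamma/14}}$ for accuracy parameter $\epsilon$ has gap at least $\epsilon N$ for a sequence of values $\epsilon\to0$.*

**Proof.** For (a), take $B=K^{\lceil\max(100,\,7/\epsilon)\rceil}$. For (b), take $B=2^{\lceil K^{\gamma/2}\rceil}$. For (c), take $B=K^{100}$ and $\epsilon=K^{-7}$. ■

## 5. DISCUSSION

Corollary 1 and Eq. 1 together determine, under the subexponential assumption, how accurately the log-likelihood can be certified in polynomial time over this class of models. The best error per letter is an inverse power of $\log N$, even if only model-generated data matter. The limit applies to every valid bound, whatever approximating distribution or inequality it uses. It also persists as $\eta$ decreases, although for independent sites the exact likelihood takes linear time.

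The results do not conflict with the tight bounds observed on nine mammals, since our trees are large and specially arranged. They show that a general guarantee for such bounds must assume more than positive tables, weak context dependence, and a correctly specified model.

Several restrictions should be noted. The constant $\delta_0$ given by the proof is extremely small. The tables are chosen for each branch and include complete erasure of tracks, so they do not arise from one rate matrix with finite branch lengths. They also depend on the codon position. Reading each codon as one letter removes that dependence, and gives the same results for a 64-letter model whose tables are the same at all sites after the first. We do not settle the case of four letters with tables that are the same at all sites, or the case of a single rate matrix.

Theorem 1 may be of separate interest. Reliable computation by a noisy one-dimensional automaton is known through the elaborate hierarchy of Gács (2001). On a tree, with observations at the leaves, a few linear gates suffice to protect the information, because the errors need only be identifiable and are never corrected.

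## 6. APPENDIX

### Estimates that carry no guarantee

Theorem 2 uses the validity of a bound on alignments that do not come from the model. A sampler or a heuristic need not be valid on any particular input. Such methods also fail to approximate the likelihood within any polynomial factor.

**Theorem 3 (arbitrary estimates).** *Assume the hypotheses of Theorem 2, but place no condition on the output of the algorithm. For all large $K$, and $Y$ drawn from the model, the output differs from $\ell(Y)$ by at least $\sqrt N/K^6$ with probability at least $1/5$. In particular, under the standard assumption, for every $\epsilon>0$ there are trees on which every polynomial-time estimate errs by at least $N^{1/2-\epsilon}$ with this probability.*

**Proof.** Obtain $Y'$ from $Y$ by flipping each special bit independently with probability $\tau=1/(K^2\sqrt B)$. If $Y$ is drawn from $\mathcal D_\eta$, then $Y'$ is drawn from $\mathcal D_\lambda$ with $\lambda=(1-2\tau)\eta$. The KL divergence between these distributions is $O(Bm\tau^2)=o(1)$, so their total variation distance is $o(1)$.

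The flips amount to replacing each special bit by a uniform bit with probability $2\tau$. Conditioning on the set of replaced bits and using the chain rule gives, in each block,

$$\mathsf H_\lambda(Z\mid Y^\circ)\ge(1-2\tau)\,\mathsf H_\eta(Z\mid Y^\circ)+2\tau m\log2.$$

Thus $\Delta(\lambda)\le(1-2\tau)\Delta(\eta)$. By Eq. 8 and Lemma 5, the difference $\ell(Y)-\ell(Y')$ has mean at least $6\tau B=6\sqrt B/K^2$.

A block contributes to this difference only if one of its bits is flipped. The variance is therefore at most $4K^{14}Bm\tau=o(B/K^4)$. With probability $1-o(1)$,

$$\ell(Y)-\ell(Y')\ge\sqrt B/K^2.$$

Suppose that for infinitely many $K$ the algorithm errs by less than $\sqrt B/(2K^2)$ with probability at least $4/5$. Run it independently on $Y$ and on $Y'$. Under $\mathcal D_\eta$, the first output is strictly larger with probability at least $3/5-o(1)$. Under $\mathcal D_0$ the special bits are uniform, so $Y$ and $Y'$ are exchangeable and this probability is at most $1/2$. This contradicts the indistinguishability shown in the proof of Theorem 2.

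Finally, $\sqrt B/(2K^2)\ge\sqrt N/K^6$ for large $K$. The last assertion follows by choosing $B$ as in Corollary 1(a). ■
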